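# On the Approximability of the Measure Mixture: Sharp Thresholds Between $\emptyset'$ and $\emptyset''$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measure mixture $\overline M$ is Solomonoff's prior restricted to infinite outputs. We determine how well it can be approximated in the worst case, for every universal semimeasure over $q\ge2$ symbols. Let $\tau(n)=\sum_{|x|\ge n}2^{-K(x)}$. The best factor achievable by a limit-computable approximation is $\Theta(1/\tau(n))$, at every length $n$. We also classify the oracles that can name a next symbol of $\overline M$-probability at least $f(n)$, for $f$ between $n^{-\alpha}$ with $\alpha<1/2$ and a constant below $1/q$. Up to constant factors there are two thresholds, $\tau$ and $\tau^{1-1/q}$. The task needs exactly $\emptyset'$ below the first, a PA degree over $\emptyset'$ between them, and $\emptyset''$ above the second.

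## 1 Introduction

Solomonoff's prior $M(x)$ is the probability that a universal monotone machine with random input prints a string that begins with $x$ [9, 11]. Some inputs yield only finitely many symbols, so $M$ is not additive. Discarding these inputs gives the *measure mixture* $\overline M$ [5], the largest additive function below $M$. Predicting with $\overline M$ amounts to conditioning Solomonoff's prior on the event that the data never end.

Leike and Hutter [8] proposed limit computability as the minimal requirement on an ideal learner. They showed that conditional $M$ meets it, that $\overline M$ is computable from $\emptyset''$, and that for a specially built universal machine neither $\overline M$ nor its normalization is limit computable. They concluded that the measure mixture cannot be approximated for the purpose of prediction. Their third open question asks whether the lower bounds hold for all universal machines.

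Bienvenu, Hölzl, Porter and Shafer [3] studied the largest measure below a general semicomputable semimeasure. The strongest lower bound we know for the universal case is due to Barmpalias, Cenzer and Porter [2, Thm. 1.5]. If the machine simulates every other machine after reading a fixed prefix, then the total mass $\overline M(\epsilon)$ is random relative to $\emptyset'$, and hence not limit computable.

The lower bounds of [2, 8] concern approximation to arbitrary precision. A learner needs much less. The prior is machine-independent only up to a constant factor, and to make a prediction it is enough to find one reasonably likely symbol. We determine how much of the incomputability remains under these weaker demands.

The answer is governed by the tail
$$\tau(n):=\sum_{|x|\ge n}2^{-K(x)},$$
where $K$ is prefix complexity. This function vanishes more slowly than any computable monotone rate. Its modulus of convergence is a busy beaver function [1].

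| Guarantee $f$ | Find $g(x)$ with $f\,\overline M(x)\le g(x)\le\overline M(x)$ | Find $a$ with $\overline M(a\mid x)\ge f$ |
|---|---|---|
| $f\le c\tau$ | $A\ge_T\emptyset'$ | $A\ge_T\emptyset'$ |
| $C\tau\le f\le c\tau^{1-1/q}$ | $A\ge_T\emptyset''$ | $A$ is PA over $\emptyset'$ |
| $f\ge C\tau^{1-1/q}$ | $A\ge_T\emptyset''$ | $A\ge_T\emptyset''$ |

**Table 1.** Necessary and sufficient conditions for an oracle $A$ to solve each task on all but finitely many $x$ (Theorem 16). Here $q$ is the alphabet size, $f$ and $\tau$ are evaluated at $n=|x|$, and $c,C$ are positive constants. We assume $n^{-\alpha}\le f(n)\le\gamma$ for large $n$, with $\alpha<1/2$ and $\gamma<1/q$.

In Section 3 we show that Cover's extension semimeasure [4], which is lower semicomputable, is within a factor $O(1/\tau(n))$ of $\overline M$. No limit-computable function improves the order of this factor, even on an infinite subset of the lengths. A positive answer to the question of Leike and Hutter follows. Section 4 treats prediction, where an intermediate level of difficulty appears, with an upper boundary that depends on the alphabet size. Section 5 completes Table 1.

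All results hold for every universal semimeasure. This class is strictly larger than the class of Solomonoff priors [13].

## 2 Preliminaries

### 2.1 Oracles

We write $\emptyset'$ for the halting problem, $\emptyset''$ for its jump, and $\varphi_k^{\emptyset'}$ for the $k$-th partial $\emptyset'$-computable function. A set is $\Sigma^0_2$ iff it is recursively enumerable (r.e.) in $\emptyset'$.

An oracle *computes* a real-valued function if it computes its values to any requested precision. The functions computed by $\emptyset'$ are the *limit-computable* ones, and they include the lower semicomputable ones. A strict inequality between limit-computable functions is a $\Sigma^0_2$ condition.

An oracle is *PA over $\emptyset'$* if it computes a path through every infinite $\emptyset'$-computable tree over a finite alphabet. Equivalently, it computes a function $d:\mathbb N\to\{0,1\}$ with $d(k)\ne\varphi_k^{\emptyset'}(k)$ whenever the right side is defined. The set $\emptyset'$ is not such an oracle. By the relativized low basis theorem, some such oracles do not compute $\emptyset''$. See [6, 10] for these facts.

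### 2.2 Strings and Semimeasures

The alphabet is $\mathcal X=\{0,\dots,q-1\}$ with $q\ge2$. The empty string is $\epsilon$, and $x\sqsubseteq y$ says that $x$ is a prefix of $y$. Prefixes and extensions need not be proper. The strings $xa$ with $a\in\mathcal X$ are the *children* of $x$. An *antichain* is a family of pairwise incomparable strings. We write $F\lesssim G$ if $F\le CG$ for a constant $C$ independent of the strings and numbers that vary.

A *semimeasure* is a function $\nu:\mathcal X^*\to[0,1]$ with $\nu(x)\ge\sum_a\nu(xa)$. Its sum over an antichain is at most $1$. Define
$$\overline\nu(x):=\lim_{s\to\infty}\sum_{y\in\mathcal X^s}\nu(xy).$$
The sums are nonincreasing in $s$, and $\overline\nu$ is additive: $\overline\nu(x)=\sum_a\overline\nu(xa)$.

Throughout, $M$ is an arbitrary *universal* semimeasure. This means that $M$ is lower semicomputable and that $\nu\lesssim M$ for every lower semicomputable semimeasure $\nu$. Summing and taking limits gives
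$$\overline\nu\lesssim\overline M. \tag{1}$$
In particular, $\overline M$ dominates every computable measure and is positive. We put $\overline M(a\mid x):=\overline M(xa)/\overline M(x)$ and $\overline M_{\rm norm}:=\overline M/\overline M(\epsilon)$. We fix computable nonnegative rationals $M_s(x)$ that are nondecreasing in $s$ and converge to $M(x)$.

Let $m(x):=2^{-K(x)}$. This function is lower semicomputable and sums to at most $1$. The *coding theorem* [9, Sec. 4.3] states that every nonnegative, lower semicomputable, summable function $h$ on $\mathcal X^*$ satisfies $h\lesssim m$. Define
$$R(x):=\sum_{y\sqsupseteq x}m(y),\qquad m_n:=\sum_{|y|=n}m(y),\qquad \tau(n):=\sum_{k\ge n}m_k=\sum_{|x|=n}R(x).$$
The function $R$ is *Cover's extension semimeasure*. All three functions are positive and lower semicomputable, and $\tau$ decreases to $0$.

**Lemma 1 (Slow Decay of $\tau$).**

1. There is a constant $L\ge1$ with $\tau(n)\le L\,\tau(2n+2)$ for all $n$.
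2. If $h:\mathbb N\to\mathbb N$ is computable, nondecreasing and unbounded, then $h(n)\tau(n)\to\infty$.

*Proof.* For the first claim, give weight $m_k$ to the string $0^{2k+2}$. The coding theorem yields $m_k\lesssim m_{2k+2}$, and we sum over $k\ge n$.

For the second, let $n_j$ be least with $h(n_j)\ge2^j$, for $j\ge1$. The coding theorem gives $m_{n_j}\gtrsim j^{-2}$. If $2^{j-1}\le h(n)<2^j$, then $n<n_j$, so $h(n)\tau(n)\gtrsim2^j/j^2$. ∎

### 2.3 Approximations and Predictors

**Definition 2 ($f$-Approximation, $f$-Predictor).** Let $f:\mathbb N\to(0,\infty)$ be any function. An *$f$-approximation* is a function $g:\mathcal X^*\to\mathbb Q$ with
$$f(|x|)\,\overline M(x)\le g(x)\le\overline M(x)$$
for all but finitely many $x$. An *$f$-predictor* is a function $b:\mathcal X^*\to\mathcal X$ with $\overline M(b(x)\mid x)\ge f(|x|)$ for all but finitely many $x$.

**Lemma 3 (Approximations Predict).** Every $f$-approximation computes an $f'$-predictor, where $f'(n)=f(n+1)/q$.

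*Proof.* Let $b(x)$ maximize $g(xa)$ over $a$. For all but finitely many $x$,
$$\overline M(xb(x))\ge\max_a g(xa)\ge f(|x|+1)\max_a\overline M(xa)\ge f(|x|+1)\,\overline M(x)/q.\qquad∎$$

## 3 The Complexity of Approximating the Measure Mixture

### 3.1 A Semicomputable Approximation

Solomonoff [11] compared Cover's construction with computable measures and found that the loss grows more slowly than any unbounded computable rate. The following upper bound carries this idea over to $\overline M$.

**Theorem 4 (Cover's Semimeasure Approximates $\overline M$).** For all $x$,
$$\tau(|x|)\,\overline M(x)\lesssim R(x)\lesssim\overline M(x).$$

*Proof.* The function $y\mapsto m_{|y|}M(y)$ is lower semicomputable and sums to at most $1$. By the coding theorem,
$$R(x)\gtrsim\sum_{N\ge|x|}m_N\sum_{y\sqsupseteq x,\ |y|=N}M(y)\ge\tau(|x|)\,\overline M(x).$$
For the other bound, let $\nu(x)$ be the sum of $m(y)$ over all $y$ with $x\sqsubseteq y0^\infty$. This is an additive, lower semicomputable semimeasure. Hence $R\le\nu=\overline\nu\lesssim\overline M$ by (1). ∎

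We can therefore fix a rational multiple $W$ of $R$ and a rational $\kappa\in(0,1]$ with
$$\kappa\,\tau(|x|)\,\overline M(x)\le W(x)\le\overline M(x). \tag{2}$$
By Lemma 1, the largest ratio $\overline M/W$ at length $n$ grows more slowly than every computable, nondecreasing, unbounded function.

### 3.2 Switching Off Branches

Leike and Hutter [8, Thm. 4] use programs whose output is infinite exactly when a given $\Pi^0_2$ statement holds. To use this idea with an arbitrary $M$ and low precision, we must keep the other programs from supplying the missing mass. We do so by inserting an adversarial symbol after each symbol of a string, in the manner of Putnam's diagonal argument (see [12]). The mass that the other programs can still supply is then bounded by $R$.

**Lemma 5 (Embedding).** From a string $r$ and an index of a $\Sigma^0_2$ set $D$ of nonempty strings, we can compute an index of a partial computable function $z:\mathcal X^*\to\mathcal X^*$ with the following properties. If $u$ has no prefix in $D$, then $z(u)$ is defined, $|z(u)|=|r|+2|u|$, and for all $a\in\mathcal X$:

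- **(a)** $\overline M(z(u)a)\lesssim M(ua)$.
- **(b)** If $ua\in D$, then $\overline M(z(u)a)\lesssim R(ua)$.
- **(c)** If $ua$ has no extension in $D$, then $\overline M(z(u)a)\gtrsim\overline M(ua)$.

The constants may depend on $r$ and on the index of $D$, but not on $u$ or $a$.

*Proof.* Choose uniformly computable sets $D_s$ such that $u\in D$ iff $u\in D_s$ for all large $s$. Let $T$ be the set of strings $v$ such that for each nonempty $u\sqsubseteq v$ there is an $s\ge|v|$ with $u\notin D_s$. The set $T$ is r.e. and closed under prefixes. It contains every string with no prefix in $D$. Each member of $D$ has only finitely many extensions in $T$. Let $s(v)$ be the stage at which $v$ is enumerated into $T$.

We define partial computable functions $z$ and $w$ recursively. Put $z(\epsilon):=r$. For $u\in T$ and $a\in\mathcal X$, put
$$w(ua):=z(u)a.$$
For nonempty $v\in T$, let $a^*$ be the least symbol that maximizes $M_{s(v)}(w(v)a)$ over $a$, and put
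$$z(v):=w(v)d,\qquad\text{where } d=(a^*+1)\bmod q.$$
The string $v$ can be read off from $w(v)$ or $z(v)$ by taking every other symbol after $r$. Let $S$ consist of the prefixes of $r$ and all values of $w$ and $z$. This set is closed under prefixes.

*(a)* Let $\nu(\epsilon):=1$. For $v\neq\epsilon$, let $\nu(v):=M(w(v))$ if $w(v)$ is defined, and $\nu(v):=0$ otherwise. The strings $w(va)$, when defined, are the children of $z(v)$, and $z(v)$ extends $w(v)$ if $v\ne\epsilon$. So $\nu$ is a lower semicomputable semimeasure. Hence $\overline M(w(ua))\le\nu(ua)\lesssim M(ua)$.

*(b)* If $w(v)$ is defined, call its children other than $z(v)$ the *exits* of $v$. When $v\notin T$, all $q$ children are exits. An exit lies outside $S$ and its parent lies in $S$. Thus the exits of all strings together form an antichain. Let $h(v)$ be the largest $M$-value of an exit of $v$, and let $h(v):=0$ if $w(v)$ is undefined. Then $\sum_v h(v)\le1$.

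The function $h$ is lower semicomputable. Indeed, once $w(v)$ has been computed, we approximate $h(v)$ at stage $s$ as follows:

- While $v$ has not appeared in $T$, take the maximum of $M_s$ over all children of $w(v)$.
- From stage $s(v)$ on, take the maximum of $M_s$ over the children other than $z(v)$.

The two maxima agree at stage $s(v)$, because $z(v)\ne w(v)a^*$. So the approximation is nondecreasing and converges to $h(v)$. The coding theorem gives $h\lesssim m$.

Now let $ua\in D$. Only finitely many extensions of $ua$ belong to $T$, so only finitely many extensions of $w(ua)$ belong to $S$. All children of a value of $z$ lie in $S$. Hence every sufficiently long extension of $w(ua)$ passes through an exit of some $v\sqsupseteq ua$. Therefore
$$\overline M(w(ua))\le q\sum_{v\sqsupseteq ua}h(v)\lesssim R(ua).$$

*(c)* Let $\nu$ take the value $M(\epsilon)$ on the prefixes of $r$, the value $M(v)$ on $w(v)$ and on $z(v)$ where these are defined, and the value $0$ outside $S$. This is a lower semicomputable semimeasure. Under the hypothesis of (c), all extensions of $ua$ belong to $T$. Hence $\overline\nu(w(ua))=\overline M(ua)$, and (1) applies. ∎

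We always apply this lemma to a set $D$ that consists of children of the members of an antichain. Then $z$ is defined on the whole antichain, and each child of a member satisfies the hypothesis of either (b) or (c).

**Lemma 6 (An Antichain with Small $R$-Values).** There is a $\emptyset'$-computable antichain $(u_k)_{k\ge2}$ with $|u_k|=k$ and $R(u_k)<3q^{-k}\tau(k)$.

*Proof.* Suppose $u_2,\dots,u_{k-1}$ have been chosen. Their extensions make up at most a fraction $\sum_{l\ge2}q^{-l}\le1/2$ of $\mathcal X^k$. Since $\sum_{|u|=k}R(u)=\tau(k)$, at most a third of $\mathcal X^k$ violates the required inequality. So a suitable $u_k$ exists. The inequality is strict, so $\emptyset'$ can find one. ∎

Let $D$ be a $\Sigma^0_2$ set of children of these strings, let $|r|\le1$, and write $x_k:=z(u_k)$. The sequence $(x_k)$ is $\emptyset'$-computable. We have $\overline M(u_ka)\gtrsim q^{-k}$ by (1), and $\tau(k)\lesssim\tau(|x_k|+1)$ by Lemma 1. So Lemma 5 gives
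$$
\begin{aligned}
u_ka\in D&\ \Longrightarrow\ \overline M(x_ka)\lesssim q^{-k}\,\tau(|x_k|+1),\\
u_ka\notin D&\ \Longrightarrow\ \overline M(x_ka)\gtrsim q^{-k}.
\end{aligned}\tag{3}
$$

### 3.3 Cover's Semimeasure is Optimal

**Theorem 7 (Lower Bound at Every Length).** For every limit-computable $b:\mathcal X^*\to\mathcal X$ and every limit-computable real-valued $g\le\overline M$, there are constants $C_b$ and $C_g$ such that for all $n$,
$$\min_{|x|=n}\overline M(b(x)\mid x)\le C_b\,\tau(n)\qquad\text{and}\qquad\min_{|x|=n}\frac{g(x)}{\overline M(x)}\le C_g\,\tau(n).$$

*Proof.* Fix $r\in\{\epsilon,0\}$. Let $z_i$ be the function that Lemma 5 provides for the $i$-th $\Sigma^0_2$ set, with $\epsilon$ removed. The set
$$\{u_k\,b(z_i(u_k)) : k\ge2\text{ and } z_i(u_k)\text{ is defined}\}$$
is $\Sigma^0_2$ uniformly in $i$. By the recursion theorem, there is an $i$ that is itself an index of this set. Call the set $D$ and put $z:=z_i$.

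The set $D$ consists of children of the $u_k$, so every $x_k=z(u_k)$ is defined. Hence exactly one child of $u_k$ lies in $D$, namely $u_kb(x_k)$. By (3), $\overline M(x_k)\gtrsim q^{-k}$, and so
$$\overline M(b(x_k)\mid x_k)\lesssim\tau(|x_k|).$$
The two choices of $r$ cover all lengths $n\ge4$. Enlarging the constant covers the rest.

For the second claim, replace $g$ by $\max\{g,W\}$, which only strengthens the claim. Now $g$ is positive, so $\emptyset'$ can find a symbol $b(x)$ with $2g(xb(x))>\max_ag(xa)$. Take $x$ of length $n$ as in the first claim, and let $a$ maximize $\overline M(xa)$. Then
$$g(xa)\le2\overline M(xb(x))\le2C_b\tau(n)\overline M(x)\le2qC_b\tau(n)\overline M(xa).$$
Since $\tau(n)\lesssim\tau(n+1)$, this proves the claim at length $n+1$. Length $0$ is absorbed by the constant. ∎

The third open question of [8] is a special case.

**Corollary 8 (Independence of the Machine).** For every universal $M$, the set $\{(x,p)\in\mathcal X^*\times\mathbb Q:\overline M(x)>p\}$ is not $\Delta^0_2$. The corresponding set for $\overline M_{\rm norm}$ is neither $\Sigma^0_2$ nor $\Pi^0_2$.

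*Proof.* By Theorem 7 and $\tau\to0$, no positive multiple of $\overline M$ is limit computable. This gives the first claim. If the second set were $\Sigma^0_2$ or $\Pi^0_2$, then $\emptyset'$ could approximate $\overline M_{\rm norm}$ from one side. The values at each length sum to $1$, so it could do so from both sides, a contradiction. ∎

Improving on Theorem 4 by a sufficiently large constant factor already reveals the second jump.

**Theorem 9 (Better Approximations Encode $\emptyset''$).** There is a constant $C$ such that $g\oplus\emptyset'\ge_T\emptyset''$ for every $C\tau$-approximation $g$.

*Proof.* Take $r=\epsilon$ and $D:=\{u_k0:k\ge2,\ k\in\emptyset''\}$. Let $C_1$ and $c_1$ be the constants in the first and second lines of (3), and put $C:=2C_1/c_1$. For all large $k$, the number
$$\frac{g(x_k0)}{q^{-k}\,\tau(2k+1)}$$
is at most $C_1$ if $k\in\emptyset''$, and at least $Cc_1=2C_1$ otherwise. The oracle $g\oplus\emptyset'$ computes this number and so distinguishes the two cases. ∎

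## 4 The Complexity of Predicting with the Measure Mixture

### 4.1 Upper Bounds

**Theorem 10 (Three Predictors).** There is a constant $c>0$ such that:

1. $\emptyset'$ computes a $c\tau$-approximation and a $c\tau$-predictor.
2. Every oracle that is PA over $\emptyset'$ computes a $c\tau^{1-1/q}$-predictor.
3. For every constant $\gamma\in(0,1/q)$, the oracle $\emptyset''$ computes a $\gamma$-approximation and a $\gamma$-predictor.

*Proof.* *Part 1.* The oracle $\emptyset'$ can find a rational $g(x)\in[W(x)/2,W(x)]$. The claim follows from (2), Lemma 3 and $\tau(n)\lesssim\tau(n+1)$.

*Part 2.* Fix $x$. Put $\sigma:=\kappa\tau(|x|+1)\le1$ and $\delta:=\sigma^{1-1/q}$, and define
$$v_s(a):=\min\Big\{\frac{W(xa)}{\sigma},\ \sum_{y\in\mathcal X^s}M(xay)\Big\},\qquad V_s:=\max_av_s(a).$$
These numbers are limit computable, uniformly in $x$, $a$ and $s$. By (2), the sequence $v_s(a)$ is nonincreasing, converges to $\overline M(xa)$, and never exceeds $\overline M(xa)/\sigma$. Thus
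$$v_t(a)\ge\sigma v_s(a)\ \text{ for all }s,t,\qquad v_t(a)\ge v_s(a)\ \text{ for }t\le s. \tag{4}$$

Call $a$ *rejected at $x$* if $v_s(a)<\delta V_s$ for some $s$. This is a $\Sigma^0_2$ condition on $(x,a)$. If $a$ is not rejected, then letting $s\to\infty$ gives
$$\overline M(a\mid x)\ge\delta/q\gtrsim\tau(|x|)^{1-1/q}.$$

We claim that some symbol is not rejected. Suppose otherwise. For each $a$, choose a stage that rejects $a$, and let the *successor* of $a$ be a symbol that attains the maximum at that stage. The successor map has a cycle $a_1,\dots,a_\ell$ with $\ell\le q$. Let $s_i$ be the stage chosen for $a_i$, and read indices modulo $\ell$. By (4),
$$\delta V_{s_{i+1}}>v_{s_{i+1}}(a_{i+1})\ge\sigma\,v_{s_i}(a_{i+1})=\sigma V_{s_i}.$$
For at least one $i$ we have $s_{i+1}\le s_i$, and for that $i$ the factor $\sigma$ can be omitted. Multiplying around the cycle gives $\delta^\ell>\sigma^{\ell-1}$. But $\delta^\ell=\sigma^{\ell-\ell/q}\le\sigma^{\ell-1}$. This contradiction proves the claim.

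The functions $b$ that never choose a rejected symbol therefore form a nonempty $\Pi^0_1$ class relative to $\emptyset'$. After enumerating $\mathcal X^*$, they are the paths through an infinite $\emptyset'$-computable tree over $\mathcal X$. Every oracle that is PA over $\emptyset'$ computes one of them.

*Part 3.* The function $\overline M$ is a monotone limit of uniformly limit-computable functions, so $\emptyset''$ computes it (cf. [8, Thm. 3]). This oracle can then find a rational in $(\gamma\overline M(x),\overline M(x))$ and a symbol $a$ with $\overline M(a\mid x)>\gamma$. ∎

### 4.2 The First Threshold

**Theorem 11 (Predictors Above $\tau$).** There is a constant $C$ such that $b\oplus\emptyset'$ is PA over $\emptyset'$ for every $C\tau$-predictor $b$.

*Proof.* Use the antichain of Lemma 6 with $r=\epsilon$ and
$$D:=\{u_ka:\ k\ge2,\ \varphi_k^{\emptyset'}(k)=\min\{a,1\}\}.$$
At least one child of each $u_k$ lies outside $D$. By (3), there is a $C$ such that $\overline M(a\mid x_k)<C\tau(|x_k|)$ whenever $u_ka\in D$. For all large $k$, a $C\tau$-predictor avoids these symbols at $x_k$. Thus $d(k):=\min\{b(x_k),1\}$ differs from $\varphi_k^{\emptyset'}(k)$ for all large $k$. Correcting finitely many values completes the proof. ∎

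### 4.3 The Second Threshold

To match part 2 of Theorem 10, we need strings whose children have masses in the proportions $1,\rho,\dots,\rho^{q-1}$, where $\rho^q$ is comparable to $\tau$. Switching off the heaviest child then reduces its mass to the order of $\rho^q$ or less. Switching off the children in turn makes each symbol very unlikely at some point.

Let $j(k)$ be the exponent of the largest power of $2$ dividing $k$, with $j(0):=0$, and put $\rho_k:=2^{-j(k)}$. Define a computable measure $\mu$ by $\mu(\epsilon):=1$ and
$$\mu(ua):=\mu(u)\,\frac{\rho_{|u|}^{\,a}}{1+\rho_{|u|}+\dots+\rho_{|u|}^{\,q-1}}.$$
The denominator lies between $1$ and $q$. Every second symbol is uniformly distributed, so $\mu(u)\le q^{-\lfloor|u|/2\rfloor}$.

**Lemma 12 (A Skewed Antichain).** There is a $\emptyset'$-computable antichain $(u_e)_{e\ge0}$ with strictly increasing lengths such that each $u=u_e$, with $k=|u|$, satisfies
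$$\frac{\rho_k^q}{2^qL}<\tau(k)<2\rho_k^q,\qquad M(ua)<9\mu(ua),\qquad R(ua)<9L\,\tau(k)\,\mu(ua) \tag{5}$$
for all $a\in\mathcal X$.

*Proof.* Given $u_0,\dots,u_{e-1}$, search for a longer string $u$ that extends none of them, satisfies (5), and has $\mu(u)<2^{-e-3}$. These conditions are $\Sigma^0_2$, so it suffices to show that such a string exists. The earlier strings have total $\mu$-measure at most $1/4$.

Let $n$ be large, and in particular larger than all earlier lengths. Choose $j\ge0$ with $2^{-(j+1)q}<\tau(n)\le2^{-jq}$, and set
$$\rho:=2^{-j},\qquad I:=\{k: n\le k<2n,\ j(k)=j\}.$$
Then $|I|\ge n\rho/2-1$. For $k\in I$ we have $\tau(n)/L\le\tau(k)\le\tau(n)$, so the first condition in (5) holds.

Call $v$ *heavy* if $|v|\ge n$ and
$$M(v)+R(v)/\tau(n)>8\mu(v).$$
The minimal heavy strings form an antichain. Over this antichain, $M$ sums to at most $1$ and $R$ sums to at most $\tau(n)$. Hence $\mu$ sums to at most $1/4$. So with probability at least $1/2$, a sequence drawn from $\mu$ has no prefix that is heavy or among $u_0,\dots,u_{e-1}$.

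Suppose that every string with length in $I$ that extends none of the earlier strings has a heavy child. At each length in $I$, a sequence that has so far avoided these prefixes enters a heavy child with conditional probability at least $\rho^{q-1}/q$. The probability of avoiding them forever is then at most
$$\exp\Big(-\frac{|I|\rho^{q-1}}q\Big)\le\exp\Big(-\frac{n\tau(n)/2-1}{q}\Big).$$
By Lemma 1 this is less than $1/2$ for large $n$, a contradiction.

So some $u$ with $|u|\in I$ extends none of the earlier strings and has no heavy child. It satisfies (5). For large $n$ it also satisfies $\mu(u)<2^{-e-3}$. ∎

We also use a special case of Kummer's cardinality theorem [7], and include its short proof.

**Lemma 13 (Excluding a Count).** Let $B$ be r.e. in $Y$. Suppose that $Y$ computes a function $H:\mathbb N^n\to\{0,\dots,n\}$ with $H(e_1,\dots,e_n)\ne|\{i:e_i\in B\}|$ for all arguments. Then $B\le_TY$.

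*Proof.* We use induction on $n$. For $n=0$ there is no such $H$. For $n\ge1$, let $E$ be the set of all $e$ such that $H(e_1,\dots,e_{n-1},e)=n$ for some $e_1,\dots,e_{n-1}\in B$. This set is r.e. in $Y$ and disjoint from $B$. If $E\cup B=\mathbb N$, then $B\le_TY$.

Otherwise fix $e^*\notin E\cup B$, and put $H'(\vec e\,):=\min\{H(\vec e,e^*),n-1\}$. If $H(\vec e,e^*)<n$, then $H'(\vec e\,)$ differs from the count for $\vec e$ because $e^*\notin B$. If $H(\vec e,e^*)=n$, then the count for $\vec e$ is not $n-1$, because $e^*\notin E$. So the induction hypothesis applies to $H'$. ∎

**Theorem 14 (Predictors Above $\tau^{1-1/q}$).** There is a constant $C$ such that $b\oplus\emptyset'\ge_T\emptyset''$ for every $C\tau^{1-1/q}$-predictor $b$.

*Proof.* Identify each $e\in\mathbb N$ with a $(q-1)$-tuple by a computable bijection. Let $t(e)\in\{0,\dots,q-1\}$ be the number of its entries that lie in $\emptyset''$. Use the antichain of Lemma 12, and apply Lemma 5 with $r=\epsilon$ to the $\Sigma^0_2$ set
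$$D:=\{u_ea:a<t(e)\}.$$
Write $x_e:=z(u_e)$ and $a_e:=(t(e)-1)\bmod q$. We show that $a_e$ is unlikely after $x_e$.

Fix $e$, and abbreviate $t=t(e)$, $k=|u_e|$ and $\rho=\rho_k$. Since $u_et\notin D$, Lemma 5(c) and (1) give
$$\overline M(x_e)\ge\overline M(x_et)\gtrsim\mu(u_e)\,\rho^t.$$
If $t\ge1$, then $u_ea_e\in D$, and Lemma 5(b) with (5) gives
$$\overline M(x_ea_e)\lesssim\tau(k)\,\mu(u_e)\,\rho^{t-1}\lesssim\mu(u_e)\,\rho^{t+q-1}.$$
If $t=0$, then $a_e=q-1$, and Lemma 5(a) with (5) gives the same final bound. In both cases,
$$\overline M(a_e\mid x_e)\lesssim\rho^{q-1}\lesssim\tau(k)^{1-1/q}\lesssim\tau(|x_e|)^{1-1/q}.$$

Choose $C$ larger than the resulting constant. A $C\tau^{1-1/q}$-predictor has $b(x_e)\ne a_e$ for all large $e$. So $H(e):=(b(x_e)+1)\bmod q$ differs from $t(e)$ for all large $e$. Correct finitely many values of $H$, and apply Lemma 13 with $B=\emptyset''$ and $Y=b\oplus\emptyset'$. ∎

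## 5 The Exact Oracles

Theorems 9, 11 and 14 use $\emptyset'$ as an auxiliary oracle. We remove it by showing that far weaker predictors already compute $\emptyset'$.

**Theorem 15 (Predictors Compute $\emptyset'$).** Let $0<\alpha<1/2$, and suppose that $f(n)\ge n^{-\alpha}$ for all large $n$. Then every $f$-predictor $b$ computes $\emptyset'$.

*Proof.* For $e\ge1$, put $n:=4^e$ and $\theta:=2^{-e}$. Let $\beta_e$ be the i.i.d. measure that gives probability $\theta$ to the symbol $1$ and probability $1-\theta$ to the symbol $0$. The mixture $\sum_e\beta_e/(e(e+1))$ is a computable measure, so $\overline M\gtrsim e^{-2}\beta_e$.

All conditional probabilities of $\overline M$ are positive. So for large $e$ we have $\overline M(b(x)\mid x)\ge n^{-\alpha}$ for every $x$ with $|x|<n$. For these $x$,
$$M(xb(x))\ge n^{-\alpha}\,\overline M(x)\gtrsim 2^{(1-2\alpha)e}e^{-2}\,\theta\beta_e(x).$$
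The factor $2^{(1-2\alpha)e}e^{-2}$ tends to infinity. Hence for all large $e$, the oracle $b$ can find a stage $s(e)$ with
$$M_{s(e)}(xb(x))>2\theta\beta_e(x)\qquad\text{for all }|x|<n. \tag{6}$$
We show that all but finitely many $e\in\emptyset'$ are enumerated before stage $s(e)$. This proves the theorem.

Suppose that $e\ge4$ enters $\emptyset'$ at stage $t$. Let $y$ be the first string in $\{0,1\}^n$ that has at least $\theta n/2$ ones and satisfies
$$M_t(y_{1:i})\le2\beta_e(y_{1:i})\qquad\text{for all }i\le n.$$
Such a string exists. The first condition fails with $\beta_e$-probability at most $4/(\theta n)\le1/4$, by Chebyshev's inequality. The second fails with probability at most $1/2$, as we see by summing over the minimal violating prefixes.

The string $y$ is a partial computable function of $e$, defined without reference to $b$. So Theorem 4 and the coding theorem give
$$\overline M(y)\gtrsim m(y)\gtrsim e^{-2}. \tag{7}$$

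Now let $e$ be large and suppose that $t\ge s(e)$. Whenever $y_i=1$, we have
$$M_{s(e)}(y_{<i}1)\le M_t(y_{1:i})\le2\theta\beta_e(y_{<i}).$$
By (6), $b(y_{<i})\ne1$, and hence $\overline M(1\mid y_{<i})\le1-n^{-\alpha}$. Multiplying over these positions gives
$$\overline M(y)\le(1-n^{-\alpha})^{\theta n/2}\le\exp\big(-2^{(1-2\alpha)e}/2\big).$$
For large $e$ this contradicts (7). ∎

**Theorem 16 (Complexity of Approximation and Prediction).** For every universal semimeasure $M$ over $q\ge2$ symbols there are constants $0<c<C$ with the following property. Let $f$ satisfy $n^{-\alpha}\le f(n)\le\gamma$ for all large $n$, where $\alpha<1/2$ and $\gamma<1/q$. Let $A$ be any oracle. Read the inequalities below as holding for all large $n$.

1. If $f\le c\tau$, then $A$ computes an $f$-predictor iff $A\ge_T\emptyset'$. The same holds for $f$-approximations.
2. If $C\tau\le f\le c\tau^{1-1/q}$, then $A$ computes an $f$-predictor iff $A$ is PA over $\emptyset'$.
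3. If $f\ge C\tau^{1-1/q}$, then $A$ computes an $f$-predictor iff $A\ge_T\emptyset''$.
4. If $f\ge C\tau$, then $A$ computes an $f$-approximation iff $A\ge_T\emptyset''$.

*Proof.* Take $c$ from Theorem 10, which proves that each condition on $A$ is sufficient. Take $C>c$ at least as large as the constants of Theorems 9, 11 and 14.

Every $f$-predictor computes $\emptyset'$ by Theorem 15. So does every $f$-approximation, by Lemma 3 and Theorem 15 with an exponent between $\alpha$ and $1/2$. This proves necessity in part 1. Necessity in parts 2, 3 and 4 then follows from Theorems 11, 14 and 9, respectively. ∎

The range in part 2 is nonempty. For example, it contains $f=\tau^{1-1/(2q)}$.

**Corollary 17 (Additive Error).** Let $q=2$, and suppose that $p:\mathcal X^*\to\mathbb Q$ satisfies
$$|p(x)-\overline M(1\mid x)|\le\tfrac12-C\sqrt{\tau(|x|)}$$
for all but finitely many $x$. Then $p\ge_T\emptyset''$. In particular, this holds whenever the error is bounded by a constant less than $1/2$.

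*Proof.* Predicting $1$ exactly when $p(x)\ge1/2$ gives a $C\sqrt\tau$-predictor. By Lemma 1 and $\tau\to0$, Theorem 16 applies. ∎

## 6 Summary

The measure mixture is very close to a semicomputable function. Cover's semimeasure matches it up to a factor $O(1/\tau(n))$ (Theorem 4). Limit computation cannot improve the order of this factor, even at infinitely many lengths (Theorem 7). An improvement by a sufficiently large constant on almost all strings is as hard as computing $\overline M$ itself (Theorem 16).

Prediction has one further level. Between the guarantees $\tau$ and $\tau^{1-1/q}$, up to constant factors, it needs exactly an oracle that is PA over $\emptyset'$. Every fixed positive guarantee needs $\emptyset''$. Thus the conclusion of [8] about prediction holds in the worst case for every universal semimeasure and, on a binary alphabet, for every constant additive error below the trivial $1/2$ (Corollary 17).

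## List of Notation

| Symbol | Meaning |
|---|---|
| $\mathcal X$, $q$ | the alphabet and its size |
| $\lesssim$ | at most, up to a constant factor |
| $M$, $M_s$ | a universal semimeasure and its stage-$s$ approximation |
| $\overline M$ | the measure mixture |
| $m(x)$, $m_n$ | $2^{-K(x)}$ and its sum over strings of length $n$ |
| $\tau(n)$ | the tail $\sum_{k\ge n}m_k$ |
| $R$, $W$ | Cover's semimeasure and its multiple from (2) |
| $g$, $b$, $f$ | an approximation, a predictor, and their guarantee |
| $D$, $z$ | the switched-off strings and the embedding of Lemma 5 |

## Open Questions

1. Is the exponent $1/2$ in Theorem 15 optimal? Which oracles compute an $n^{-\alpha}$-predictor for $1/2\le\alpha\le1$?
2. Where do the thresholds lie if the predictor may output a list of $\ell$ symbols, with $1<\ell<q$, of which one must be likely?
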